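# Diagonally Pseudo-Monotone Variational Inequalities on Bounded Product Sets: Polynomial Oracle Complexity up to a Double Logarithm of the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study variational inequalities on a bounded product of $m$ closed convex sets in real Hilbert spaces. The operator is Lipschitz continuous and becomes pseudo-monotone on the whole space when its blocks are multiplied by suitable positive constants, called weights. The usual extragradient estimates grow polynomially with the ratio $\kappa$ of the largest weight to the smallest. We show that, with exact evaluations, this dependence can be almost entirely removed, in any dimension. For known weights, an explicit projection method solves every block to normalized accuracy $\varepsilon$ with $O(m\varepsilon^{-12})$ evaluations, whatever $\kappa$ is. For unknown weights, $\mathrm{poly}(m,1/\varepsilon)\ln\ln(3\kappa)$ evaluations suffice, although the computation between evaluations is not efficient. If only the weighted Minty condition is assumed, every deterministic method needs more than $\kappa$ evaluations in the worst case, already for two infinite-dimensional blocks, known weights, and a fixed accuracy.

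**Keywords:** variational inequality; pseudo-monotone mapping; Rosen weights; oracle complexity; Nash–Cournot equilibrium

**MSC:** 47J20; 47J25; 65K15; 90C60

## 1. Introduction

Let $H=H_1\times\dots\times H_m$ be a product of real Hilbert spaces, let $C=C_1\times\dots\times C_m\subseteq H$ be nonempty, closed, and convex, and let $A=(A_1,\dots,A_m):H\to H$. The variational inequality (VI) asks for $x^*\in C$ such that

$$\langle Ax^*,x-x^*\rangle\ge 0\quad\forall x\in C. \tag{1}$$

We call $z\in C$ an *$\varepsilon$-solution* if

$$\operatorname{gap}_i(z):=\sup_{y_i\in C_i}\langle A_iz,z_i-y_i\rangle\le\varepsilon,\qquad i=1,\dots,m.$$

If $A_i$ is the partial gradient of the cost of player $i$, and that cost is convex in $x_i$, such a point is an $\varepsilon$-Nash equilibrium.

The standard method for (1) is the extragradient method (EGM) of Korpelevich [1]:

$$y^n=P_C(x^n-\lambda Ax^n),\qquad x^{n+1}=P_C(x^n-\lambda Ay^n). \tag{2}$$

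Censor et al. [2] replaced its second projection by a projection onto a half-space, and Malitsky [3] avoided one projection by a reflected step. Gibali et al. [4] combined the two ideas. They proved weak convergence for operators that are pseudo-monotone, Lipschitz continuous, and sequentially weakly continuous on $H$.

One application in [4] points beyond this class. It is a Nash–Cournot model in which firm $i$ has its own price slope $\beta_i$. The operator need not be pseudo-monotone, but it becomes monotone when block $i$ is divided by $\beta_i$; see Example 1. More generally, a player who changes the unit of cost leaves the equilibria unchanged but may destroy pseudo-monotonicity. A hypothesis that does not depend on these units is that

$$rA:=(r_1A_1,\dots,r_mA_m)\ \text{ is pseudo-monotone for some } r_1,\dots,r_m>0. \tag{3}$$

Rosen [5] introduced such weights in the monotone case. Existence results under weighted forms of generalized monotonicity can be found in [6,7]. We write $\kappa=\max_i r_i/\min_i r_i$.

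The usual quantitative estimates use (3) only through the weighted Minty inequality at a solution,

$$\sum_{i=1}^m r_i\langle A_ix,x_i-x_i^*\rangle\ge0\quad\forall x\in C. \tag{4}$$

Applied to $rA$, the bounds of Dang and Lan [8] and Huang and Zhang [9] give an $\varepsilon$-solution after $O(\kappa^2\varepsilon^{-2})$ evaluations. Recently, Anagnostides et al. [10] obtained an ellipsoid method under the Minty condition, with cost polynomial in the dimension. They treat harmonic games by showing that the weights cannot be too small, and they handle vanishing weights by a separate argument for two players. See also [11] for optimistic methods in harmonic games. We know of no earlier dimension-free bound under (3) that is polynomial in $m$, $1/\varepsilon$, and $\ln\kappa$.

Our aim is to show that the weights matter much less than these estimates suggest. Suppose that $C$ is bounded, that $A$ is Lipschitz continuous and satisfies (3) on $H$, and that evaluations are exact. After normalizing the diameter, the Lipschitz constant, and the size of $A$, we prove the following.

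- For known weights, $O(m\varepsilon^{-12})$ evaluations and projections suffice (Theorem 1).
- For unknown weights, $\mathrm{poly}(m,1/\varepsilon)\ln\ln(3\kappa)$ evaluations suffice, and no bound on $\kappa$ is needed (Theorem 2). This result counts evaluations only.
- If (3) is weakened to (4), both statements fail in infinite dimensions: deterministic methods then need more than $\kappa$ evaluations (Theorem 3).

Hence, the first two results cannot be obtained from the Minty inequality alone.

Several ingredients come from elsewhere. Fixing variables in order of scale is in the spirit of Tardos [12] and Vavasis and Ye [13], and halving upper bounds after a failure follows Chubanov [14]. Normalized steps are classical in nonsmooth optimization [15]. Algorithm 3 uses weighted majority with sleeping experts [16,17], experts indexed by their correction times [18], predictions defined by a fixed point [19], and a rescaling similar to Forster's [20].

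Section 2 collects definitions and known lemmas. Section 3 contains the algorithms and their analysis. Section 4 gives examples and the lower bound, and Section 5 discusses limitations.

## 2. Preliminaries

For $w\in\mathbb R^m$ and $x,y\in H$, put $wx=(w_1x_1,\dots,w_mx_m)$ and $\langle x,y\rangle_w=\langle wx,y\rangle$. The norm $\|\cdot\|$ is always unweighted. The metric projection $P_C$ is nonexpansive. Constants hidden in $O(\cdot)$ are absolute.

**Definition 1.** An operator $G:H\to H$ is *pseudo-monotone* if

$$\langle Gx,y-x\rangle\ge0\ \Longrightarrow\ \langle Gy,y-x\rangle\ge0\qquad\forall x,y\in H.$$

An operator $A$ is *diagonally pseudo-monotone with weights* $r\in(0,\infty)^m$ if $rA$ is pseudo-monotone.

**Definition 2.** For $p\in C$ and $t\in[0,1]^m$, the set $K=p+t(C-p)\subseteq C$ is the *window* with center $p$ and factors $t$. For $w\in(0,\infty)^m$, its size is $\sigma_w(K)=\max_iw_it_i$. A point $x\in K$ is a *$(w,\delta)$-Minty point* of $K$ if

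$$\langle Ay,x-y\rangle_w\le\delta\,\sigma_w(K)\quad\forall y\in K.$$

If $\operatorname{diam}C\le1$, any difference of two points of $K$ equals $th$ with $\|h\|\le1$. Therefore,

$$|\langle g,x-y\rangle_w|\le\sigma_w(K)\|g\|\qquad\forall x,y\in K,\ g\in H. \tag{5}$$

**Lemma 1** ([21]). *Let $C$ be nonempty, bounded, closed, and convex, and let $G$ be continuous and pseudo-monotone. Then there is $u^*\in C$ with $\langle Gu,u-u^*\rangle\ge0$ for all $u\in C$.*

**Lemma 2** ([22]). *There is a Lipschitz continuous map from the closed unit ball of $\ell_2$ onto the unit sphere that fixes every point of the sphere.*

## 3. Main Results

We work under the following conditions.

**Condition 1.** The set $C=\prod_iC_i$ is closed and convex, $0\in C$, and $\operatorname{diam}C\le1$.

**Condition 2.** The operator $A$ is $1$-Lipschitz continuous on $H$, and $\|Ax\|\le1$ on $C$.

**Condition 3.** The operator $A$ is diagonally pseudo-monotone on $H$ with weights $r$, scaled so that $\max_ir_i=1$.

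**Remark 1.** The constants are normalizations. Suppose that $x^0\in C$, $\operatorname{diam}C\le D$, and $A$ is $L$-Lipschitz continuous. Put $V=D(\|Ax^0\|+LD)$. Then $(C-x^0)/D$ and $u\mapsto (D/V)A(x^0+Du)$ satisfy Conditions 1 and 2. The weights are unchanged, and all gaps are divided by $V$.

### 3.1. Reduction to Minty points

The first algorithm reduces (1) to finding Minty points of at most $2m$ windows, at an accuracy independent of the weights. Its input $b$ is an upper estimate of the weights.

> **Algorithm 1: Confining and freezing the blocks.**
>
> **Initialization:** Given $b\in(0,\infty)^m$ and $\tau\in(0,1)$, let $K^0=C$, with all factors equal to one. Declare all blocks *free*, and set $s=0$.
>
> **Step 1.** Obtain $x^s\in K^s$ from a subroutine. Put $\sigma_s=\sigma_b(K^s)$.
>
> **Step 2.** Update all blocks simultaneously:
> - a confined or frozen block becomes *frozen*, with $t_i=0$;
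> - a free block with $b_i>\tau^2\sigma_s$ becomes *confined*, with $t_i=\tau^2\sigma_s/b_i$;
> - every other free block stays free, with $t_i=1$.
>
> Put $K^{s+1}=x^s+t(C-x^s)$. If all blocks are frozen, return $z=x^s$. Otherwise, increase $s$ by one and go to Step 1.

**Lemma 3.** *Assume Conditions 1 and 2. Algorithm 1 stops after at most $2m$ stages, and every nonzero factor of its windows is at least $\tau^2$. If $0<w_i\le b_i$ for all $i$ and each $x^s$ is a $(w,\tau^3)$-Minty point of $K^s$, then*

$$\operatorname{gap}_i(z)\le 7\tau\,b_i/w_i,\qquad i=1,\dots,m.$$

**Proof.** If a stage starts with a confined block, that block is frozen. Otherwise, some free block has $b_i=\sigma_s$ and is confined. Each block changes status twice, so there are at most $2m$ stages. A free block has $b_i\le\sigma_s$, which gives the bound on the factors. By construction,

$$x^s,z\in K^{s+1}\subseteq K^s,\qquad \sigma_{s+1}\le\tau^2\sigma_s,$$

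where the final window has size zero.

Fix $i$. Let $s$ be the stage at which it becomes confined, and let $t_i$ be the factor it receives. Then stage $s+1$ is executed, and

$$S:=\sigma_{s+1}=\tau^2\sigma_s=b_it_i.$$

For $y\in K^{s+1}$, the hypothesis on $x^{s+1}$ and (5), applied to $K^{s+2}$, give

$$\langle Ay,z-y\rangle_w=\langle Ay,x^{s+1}-y\rangle_w+\langle Ay,z-x^{s+1}\rangle_w\le(\tau^3+\tau^2)S.$$

Take $y=z+\tau(v-z)$ with $v\in K^{s+1}$. Then $\langle Ay,z-v\rangle_w\le2\tau S$ and $\|Az-Ay\|\le\tau$. Using (5) again,

$$\langle Az,z-v\rangle_w\le3\tau S\qquad\forall v\in K^{s+1}. \tag{6}$$

The hypothesis on $x^s$, tested at $z$, gives $\langle Az,x^s-z\rangle_w\le\tau^3\sigma_s=\tau S$. Adding this to (6), we obtain

$$\langle Az,x^s-v\rangle_w\le4\tau S\qquad\forall v\in K^{s+1}. \tag{7}$$

Let $y_i\in C_i$. In (7), take for $v$ the point $x^s$ with block $i$ replaced by $x_i^s+t_i(y_i-x_i^s)$. In (6), take the point $z$ with block $i$ replaced by $x^s_i$. Both lie in the product set $K^{s+1}$. We get

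$$w_i\langle A_iz,x_i^s-y_i\rangle\le4\tau b_i,\qquad w_i\langle A_iz,z_i-x_i^s\rangle\le3\tau b_i.$$

Their sum proves the lemma. □

To find Minty points of a window $K$ with $t\ne0$, we transfer the problem to $C$. Define

$$\chi(u)=p+t(u-p),\qquad Bu=tA(\chi(u)),\qquad G=\frac{rB}{\sigma_r(K)}.$$

Evaluating $B$ takes one evaluation of $A$ and no knowledge of $r$. For all $u,y\in H$,

$$\langle Gy,u-y\rangle=\frac{\langle A\chi(y),\chi(u)-\chi(y)\rangle_r}{\sigma_r(K)}.$$

Thus, $G$ is pseudo-monotone on $H$. It is also $1$-Lipschitz continuous, with $\|Gu\|\le1$ on $C$. For $u\in C$, the point $\chi(u)$ is an $(r,\delta)$-Minty point of $K$ exactly when

$$\langle Gy,u-y\rangle\le\delta\quad\forall y\in C. \tag{8}$$

If $Bu=0$, pseudo-monotonicity gives (8) with $\delta=0$. Whenever a subroutine below returns $u$, Algorithm 1 uses $x^s=\chi(u)$.

The next lemma applies pseudo-monotonicity at points that need not be solutions.

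**Lemma 4.** *Assume Conditions 1–3. If $u,y\in C$, $0<\rho\le1$, and $\langle Gy,u-y\rangle\ge3\rho$, then $\langle Gu,u-y\rangle\ge\rho\|Gu\|$.*

**Proof.** For $y'\in H$ with $\|y'-y\|\le\rho$,

$$\langle Gy',u-y'\rangle\ge\langle Gy,u-y\rangle-\rho-\rho(1+\rho)\ge0.$$

Hence, $\langle Gu,u-y'\rangle\ge0$. Minimize the left-hand side over $y'$. □

### 3.2. Known weights

> **Algorithm 2: Normalized projection steps with midpoint restarts.**
>
> **Initialization:** Given $\delta\in(0,1)$, put $\rho=1/\lceil4/\delta\rceil$, $h=\rho^2/8$, $N=16/\rho^2$, and $u=0$.
>
> **Step 1.** Set $v^0=u$. For $k=0,\dots,N-1$, return $v^k$ if $Gv^k=0$. Otherwise, compute
> $$v^{k+1}=P_C\Big(v^k-h\frac{Gv^k}{\|Gv^k\|}\Big).$$
> As soon as $\|v^{k+1}-u\|>\rho$, replace $u$ by $(u+v^{k+1})/2$ and restart Step 1.
>
> **Step 2.** If all $N$ steps are completed without a restart, return $u$.

**Lemma 5.** *Under Conditions 1–3, Algorithm 2 returns a point satisfying (8) after $O(\delta^{-4})$ evaluations and projections.*

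**Proof.** Take $u^*$ from Lemma 1. Each projection step increases the squared distance to $u^*$ by at most $h^2$, and $Nh^2=\rho^2/4$. At a restart, with $v=v^{k+1}$,

$$\Big\|\frac{u+v}2-u^*\Big\|^2=\frac12\|u-u^*\|^2+\frac12\|v-u^*\|^2-\frac14\|u-v\|^2\le\|u-u^*\|^2-\frac{\rho^2}8.$$

There are therefore at most $8\rho^{-2}$ restarts, which gives the cost.

A point returned in Step 1 satisfies (8). Suppose that $u$ is returned in Step 2 and that $\langle Gy,u-y\rangle>4\rho$ for some $y\in C$. All $v^k$ in the last run are within distance $\rho$ of $u$. Lemma 4 then gives

$$\|v^{k+1}-y\|^2\le\|v^k-y\|^2-2h\rho+h^2.$$

Summing, $\|u-y\|^2-\|v^N-y\|^2\ge4\rho-\rho^2/4>2\rho$. This is impossible, because the left-hand side is at most $2\|u-v^N\|\le2\rho$. Since $4\rho\le\delta$, (8) follows. □

**Theorem 1.** *Assume Conditions 1–3, and let $r$ be known. For $\varepsilon\in(0,1]$, Algorithms 1 and 2 find an $\varepsilon$-solution with $O(m\varepsilon^{-12})$ exact evaluations of $A$ and projections onto $C$.*

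**Proof.** Take $b=w=r$, $\tau=\varepsilon/7$, and $\delta=\tau^3$, and apply Lemmas 3 and 5. □

### 3.3. Unknown weights

Without $r$, even the direction of $Gu$ is unavailable. We therefore keep a finite family of guesses, called *experts*, each consisting of weights and a point of $C$. The next lemma finds one query that is informative for a fixed share of them, however different their weights are.

**Lemma 6.** *Assume Condition 1, and let $0<\eta\le1$. For each $e$ in a nonempty finite set, let $w^e\in(0,\infty)^m$, let $y^e\in C$, and let $\pi^e:C\to[0,\infty)$ be continuous. There is $u\in C$ such that, for every $g\in H\setminus\{0\}$,*

$$\sum_{e:\ \langle w^eg,\,u-y^e\rangle<\eta\|w^eg\|}\pi^e(u)\ \ge\ \frac{\eta}{2m}\sum_e\pi^e(u).$$

**Proof.** The set $Z=\prod_i\operatorname{conv}\{y_i^e\}_e\subseteq C$ is compact, convex, and finite-dimensional. If $\sum_e\pi^e(u)=0$ for some $u\in Z$, take that point. Otherwise, let $\mathbb E$ denote averaging over $e$ with probabilities proportional to $\pi^e(u)$.

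For $u\in Z$ and $c$ in the unit simplex of $\mathbb R^m$, put

$$\tilde w^e=\frac{w^e}{\sum_jc_jw_j^e},\qquad \nu_i=\mathbb E\tilde w_i^e>0,\qquad u_i'=\frac{\mathbb E[\tilde w_i^ey_i^e]}{\nu_i},\qquad c_i'=\frac{\nu_i^{-1}}{\sum_j\nu_j^{-1}}.$$

By Brouwer's theorem, the continuous map $(u,c)\mapsto(u',c')$ has a fixed point. There, $c_i\nu_i$ is independent of $i$, while $\sum_ic_i\nu_i=1$. Consequently,

$$\tilde w_i^e\le1/c_i=m\nu_i,\qquad \mathbb E[\tilde w_i^e(u_i-y_i^e)]=0.$$

Given $g\ne0$, let $X^e=\eta\|\tilde w^eg\|-\langle\tilde w^eg,u-y^e\rangle$. The two relations and the convexity of the norm yield

$$X^e\le2m\|\nu g\|,\qquad \mathbb EX^e\ge\eta\|\nu g\|>0.$$

Hence, $X^e>0$ with probability at least $\eta/(2m)$, as asserted. □

Given $\delta\in(0,1)$ and $\Lambda\ge\ln(3m/\delta)$, set

$$\rho=\frac\delta{12},\qquad\alpha=\frac{\rho}{16m},\qquad J=\Big\lceil\frac{8\exp(\Lambda)}\rho\Big\rceil.$$

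Let $T$ be the least positive integer such that

$$T>6m\rho^{-2}\big[m\ln(J+1)+4\rho^{-2}\ln(2T+1)+12\rho^{-2}\big]. \tag{9}$$

Since $\ln(J+1)=O(\Lambda)$, we have $T=O(m^2\delta^{-4}\Lambda)$.

Let $\mathcal E$ be the set of all pairs $e=(w^e,\xi^e)$ in which each $w_i^e$ belongs to $\{(1+\rho/4)^{-j}:j=0,\dots,J\}$ and $\xi^e\in\{-1,0,1\}^T$ has at most $4\rho^{-2}$ nonzero entries. Then

$$\ln|\mathcal E|\le m\ln(J+1)+4\rho^{-2}\ln(2T+1). \tag{10}$$

> **Algorithm 3: Minty points without the weights.**
>
> **Initialization:** Give each $e\in\mathcal E$ the point $y^e=0$ and the mass $\mu^e=1$.
>
> **Iterative steps:** For $n=1,\dots,T$, proceed as follows.
>
> **Step 1.** Define
> $$f_n^e(u)=\frac\rho2\sum_{k<n}\xi_k^e\big(1+\langle u^k,u\rangle\big).$$
> Put $\psi_n^e\equiv0$ if $\xi_n^e\ne0$. Otherwise, put $\psi_n^e(u)=\min\{1,\max\{0,f_n^e(u)/\rho-4\}\}$.
>
> **Step 2.** Choose $u^n$ by Lemma 6 with $\pi^e=\mu^e\psi_n^e$ and $\eta=\rho/4$. Evaluate $g=Bu^n$. If $g=0$, return $u^n$. Otherwise, put $d^e=w^eg/\|w^eg\|$.
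>
> **Step 3.** Say that $e$ *errs* if $\psi_n^e(u^n)>0$ and $\langle d^e,u^n-y^e\rangle<\rho/4$. If $e$ errs, halve $\mu^e$ and replace $y^e$ by $P_C(y^e-\rho d^e/4)$. Otherwise, multiply $\mu^e$ by $1+\alpha\psi_n^e(u^n)$.
>
> **Output:** $\bar u=T^{-1}\sum_{n=1}^Tu^n$.

**Lemma 7.** *Assume Conditions 1–3 and $\ln\kappa\le\exp(\Lambda)$. The output of Algorithm 3 satisfies (8).*

**Proof.** This is clear if the algorithm stops in Step 2. Otherwise, suppose that $\langle Gy,\bar u-y\rangle>12\rho$ for some $y\in C$. Put $s_n=\langle Gy,u^n-y\rangle$. Since $s_n\le1$,

$$|\{n:s_n\ge6\rho\}|\ge6\rho T. \tag{11}$$

**Claim 1.** *The total mass never increases.*

At step $n$, put $\Pi=\sum_e\mu^e\psi_n^e(u^n)$. The experts that do not err gain at most $\alpha\Pi$ in total. By Lemma 6 and $\psi_n^e\le1$, those that err have mass at least $\rho\Pi/(8m)=2\alpha\Pi$. They lose half of it.

**Claim 2.** *Some $e\in\mathcal E$ satisfies $r_i\le w_i^e\le(1+\rho/4)r_i$ for all $i$, and $|f_n^e(u^n)-s_n|\le\rho$ whenever $\xi_n^e=0$.*

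Suitable weights exist because $(1+\rho/4)^{-J}\le\exp(-J\rho/8)\le1/\kappa$. The points $u^n$ of the completed run are fixed, so we may define $\xi$ recursively from them. Let $f_n$ be the function in Step 1 determined by $\xi_1,\dots,\xi_{n-1}$. Put $\xi_n=\operatorname{sign}(s_n-f_n(u^n))$ if $|s_n-f_n(u^n)|>\rho$, and $\xi_n=0$ otherwise.

We count the nonzero entries by the perceptron argument. In $H\times\mathbb R$, let

$$a=(Gy,-\langle Gy,y\rangle),\qquad\phi_n=(u^n,1),\qquad a_n=\frac\rho2\sum_{k<n}\xi_k\phi_k.$$

Then $s_n=\langle a,\phi_n\rangle$, $f_n(u^n)=\langle a_n,\phi_n\rangle$, $\|a\|^2\le2$, and $\|\phi_n\|^2\le2$. If $\xi_n\ne0$,

$$\|a_{n+1}-a\|^2\le\|a_n-a\|^2-\rho^2+\rho^2/2.$$

This happens at most $4\rho^{-2}$ times, so the pair belongs to $\mathcal E$.

**Claim 3.** *The expert of Claim 2 errs at most $16\rho^{-2}$ times.*

Suppose that it errs at step $n$. Then $\xi_n^e=0$ and $f_n^e(u^n)>4\rho$, so $s_n>3\rho$. By Lemma 4, the unit vector $d=rg/\|rg\|$ satisfies $\langle d,u^n-y\rangle\ge\rho$. Moreover,

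$$\|d^e-d\|\le\frac{2\|w^eg-rg\|}{\|rg\|}\le\frac\rho2.$$

Thus, $\langle d^e,u^n-y\rangle\ge\rho/2$, and the definition of an error gives $\langle d^e,y^e-y\rangle\ge\rho/4$. The update decreases $\|y^e-y\|^2$ by at least $\rho^2/16$. Initially, this quantity is at most one, which proves the claim.

By (11) and Claims 2 and 3, there are at least $6\rho T-20\rho^{-2}$ steps at which $s_n\ge6\rho$, $\xi_n^e=0$, and $e$ does not err. At each of them, $\psi_n^e(u^n)=1$ and $\mu^e$ is multiplied by $1+\alpha$. Only errors decrease $\mu^e$, and Claim 1 gives $\mu^e\le|\mathcal E|$. Since $\ln(1+\alpha)\ge\alpha/2$ and $16\ln2<12$,

$$6\rho T-20\rho^{-2}\le32m\rho^{-1}\big(\ln|\mathcal E|+12\rho^{-2}\big).$$

It follows that $T\le6m\rho^{-2}(\ln|\mathcal E|+12\rho^{-2})$. This contradicts (9) and (10). □

Algorithm 1 still needs the estimate $b$. The following lemma confines the search for it to a range independent of $\kappa$.

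**Lemma 8.** *Assume Conditions 1–3. Let $\tau,\delta\in(0,1)$ and $\theta=\tau^2\delta$. There is $w\in[\theta^m,1]^m$ with the following property. In every window with $t\ne0$ whose nonzero factors are at least $\tau^2$, every $(r,\delta)$-Minty point is a $(w,2\delta)$-Minty point.*

**Proof.** Relabel the blocks so that $r_1\ge\dots\ge r_m$. Define $w_1=1$ and $w_{i+1}/w_i=\max\{r_{i+1}/r_i,\theta\}$.

Given the window $K$, let $j$ be the first index with $t_j>0$. Let $l\ge j$ be the first index with $r_{l+1}/r_l<\theta$, or $l=m$ if there is none. For $i>l$,

$$r_it_i\le\theta r_j\le\delta\sigma_r(K),\qquad w_it_i\le\theta w_j\le\delta\sigma_w(K).$$

Both maxima defining the sizes are therefore attained among $j,\dots,l$, where $r$ and $w$ are proportional. Hence, the numbers $r_it_i/\sigma_r(K)$ and $w_it_i/\sigma_w(K)$ agree for $i\le l$, and both lie in $[0,\delta]$ for $i>l$. As in (5), for $x,y\in K$,

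$$\Big|\frac{\langle Ay,x-y\rangle_r}{\sigma_r(K)}-\frac{\langle Ay,x-y\rangle_w}{\sigma_w(K)}\Big|\le\delta.\qquad\square$$

**Theorem 2.** *Assume Conditions 1–3, and let $\varepsilon\in(0,1]$. There is a deterministic method, given $C$ and $\varepsilon$ but neither $r$ nor a bound on $\kappa$, that finds an $\varepsilon$-solution with*

$$O\Big(m^5\varepsilon^{-12}\ln\frac3\varepsilon\,\Big[\ln\frac{3m}\varepsilon+\ln\ln(3\kappa)\Big]\Big)$$

*exact evaluations of $A$, all at points of $C$. Computation between evaluations is not counted.*

**Proof.** Put $\tau=\varepsilon/14$, $\delta=\tau^3/2$, $\theta=\tau^2\delta$, and $Q=1+\lceil m^2\log_2(1/\theta)\rceil$. A *trial* with parameter $\Lambda$ starts from $b=(1,\dots,1)$ and makes at most $Q$ passes. Each pass runs Algorithm 1 with Algorithm 3 as its subroutine and then evaluates $Az$. If $z$ is an $\varepsilon$-solution, the method stops. Otherwise, it halves $b_i$ for one index with $\operatorname{gap}_i(z)>\varepsilon$.

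**Claim 1.** *A trial with $\ln\kappa\le\exp(\Lambda)$ finds an $\varepsilon$-solution.*

Take $w$ from Lemma 8. Initially, $w\le b$. By Lemmas 3, 7, and 8, every $x^s$ is a $(w,\tau^3)$-Minty point of its window. While $w\le b$, Lemma 3 gives

$$\operatorname{gap}_i(z)\le\frac{\varepsilon b_i}{2w_i}.$$

Thus, $b_i$ is halved only if $b_i>2w_i$, and $w\le b$ is preserved. Since $w_i\ge\theta^m$, there are fewer than $Q$ halvings. One of the $Q$ passes must succeed.

**Claim 2.** *Doubling $\Lambda$ gives the stated bound.*

Start with $\Lambda=\ln(3m/\delta)$, and double it after each unsuccessful trial. Every trial is well defined and costs at most

$$Q(2mT+1)=O\big(m^5\varepsilon^{-12}\ln(3/\varepsilon)\,\Lambda\big)$$

evaluations. By Claim 1, the last value of $\Lambda$ is $O(\ln(3m/\varepsilon)+\ln\ln(3\kappa))$. Summing the geometric series completes the proof. □

## 4. Illustrations and Comparisons

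The examples in this section are analytic. They are stated before the normalization of Remark 1.

**Example 1** (Nash–Cournot model). In Example 2 of [4], with one generating unit per firm and differentiable convex costs $c_i$, the operator is

$$F_i(x)=\beta_i\Big(x_i+\sum_jx_j\Big)-p_0+c_i'(x_i),$$

where $p_0$ is the price intercept. For $r_i=1/\beta_i$ and $h=x-y$,

$$\langle Fx-Fy,h\rangle_r\ge\|h\|^2+\Big(\sum_ih_i\Big)^2.$$

Now take two firms with linear costs and $\beta=(1,1/16)$. Then $F$ is affine and invertible, so it has a zero $x^0$. For $h=(1,-4)$, we have $\langle F(x^0+h),h\rangle=-1/4$. Hence, $F$ is not pseudo-monotone on $\mathbb R^2$.

Using the scalar factor of Example 5 of [4], put $Ax=\exp(-\|x\|^2)Fx$. This operator is Lipschitz continuous and diagonally pseudo-monotone, but not pseudo-monotone. No positive weights make it monotone, because a monotone map that vanishes at infinity is zero. Thus, Condition 3 covers operators outside both the class of [4] and Rosen's class.

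**Example 2** (The EGM can need exponentially many steps). Fix $\lambda\in(0,1]$, and let $m$ be large. Take $H_j=\mathbb C$, and let $C_j$ be the disc $|z|\le2$. Put $\Phi(z)=P(2z)^2$, where $P$ projects onto the unit disc. This map is $4$-Lipschitz continuous and equals $(z/|z|)^2$ for $|z|\ge1/2$. Define

$$A_1x=ax_1,\qquad A_jx=x_j-\Phi(x_{j-1})\quad(j\ge2).$$

Here $\vartheta=\pi2^{1-m}$, and $a$ is the root near zero of

$$1-\lambda a+\lambda^2a^2=\zeta:=\exp((-1+\mathrm i)\vartheta).$$

Thus, $\lambda a=(1-\mathrm i)\vartheta+O(\vartheta^2)$, and $A$ is $5$-Lipschitz continuous for large $m$. Take $r_1=1/(16\operatorname{Re}a)$ and $r_j=16^{-j}$ for $j\ge2$. With $h_j=4^{-j}|x_j-y_j|$,

$$\langle Ax-Ay,x-y\rangle_r\ge\sum_jh_j^2-\sum_{j\ge2}h_jh_{j-1}\ge0.$$

Also, $\ln\kappa=O(m)$, and $V=O(m)$ in Remark 1. Theorems 1 and 2 therefore give a $1/10$-solution with polynomially many evaluations in $m$.

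Start (2) with $x_1^0=1$. Then $x_1^n=\zeta^n$, and $|x_1^n|,|y_1^n|\ge1/2$ for $n\le1/(2\vartheta)$. In this range, the other blocks depend on $x_1^n$ only through its argument. The iteration map $E$ commutes with the map $U$ that rotates block $j$ by the angle $2^{j-1}\vartheta$. By Brouwer's theorem, we can choose blocks $2,\dots,m$ of $x^0\in C$ to agree with those of $U^{-1}E(x^0)$. By induction, these blocks of $x^{n+1}$ and $Ux^n$ agree throughout the range. In particular, $x_m^{n+1}=-x_m^n$.

Suppose that such an $x^n$ is a $1/10$-solution. Since $|\Phi|\le1$, for $j\ge2$ we have

$$\operatorname{gap}_j(x)=\langle A_jx,x_j\rangle+2|A_jx|\ge|A_jx|.$$

Hence, $|y_j^n-x_j^n|\le1/10$ and, by induction on $j$, $|x_j^n|\ge9/10$ for $j\ge2$. It follows that

$$18/10\le|x_m^{n+1}-x_m^n|\le|A_my^n|\le6/10,$$

a contradiction. From this starting point, the EGM needs more than $2^{m-2}/\pi$ iterations.

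Finally, we show that Condition 3 cannot be replaced by (4).

**Theorem 3.** *There are $\varepsilon_0>0$ and a set $C\subseteq\ell_2\times\ell_2$ satisfying Condition 1 with the following property. Let $\kappa\ge2$ be an integer and $r=(\kappa,1)$. For every deterministic method making at most $\kappa$ evaluations, there is an operator satisfying Condition 2 and (4), with $x^*\in C$ and $Ax^*=0$, for which the method does not return an $\varepsilon_0$-solution.*

**Proof.** We work on the product of two unit balls. The Lipschitz constant and the bound on the operator will be absolute, so one fixed rescaling gives Conditions 1 and 2.

Compose the map of Lemma 2 with the projection onto the unit ball. This gives an $L_0$-Lipschitz map $R$ from $\ell_2$ to the unit sphere, with $R(v)=v/\|v\|$ for $\|v\|\ge1$. In particular, $\langle R(v),v\rangle\ge-1$ for all $v$. For $\|v\|\le1$,

$$2=\|R(v)-R(-R(v))\|\le L_0\|v+R(v)\|,$$

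and therefore

$$1+\langle R(v),v\rangle\ge\tfrac12\|v+R(v)\|^2\ge2L_0^{-2}. \tag{12}$$

Let $q=1-1/\kappa$. For an orthonormal sequence $(e_j)$ to be chosen, put

$$Sv=\sum_{j\ge1}\langle v,e_j\rangle e_{j+1},\qquad a=\sqrt{1-q^2}\sum_{j\ge1}q^{j-1}e_j.$$

Then $\|a\|=1$ and $(I-qS)a=\sqrt{1-q^2}\,e_1$. Define

$$A_1x=(I-qS)(x_1-a),\qquad A_2x=\min\{1,\|x_1-a\|^2\}\,R(x_2).$$

This operator is $(4+L_0)$-Lipschitz continuous, is bounded by five on $C$, and vanishes at $x^*=(a,0)$. It satisfies (4), even on all of $H$, because

$$\kappa\langle A_1x,x_1-a\rangle\ge\|x_1-a\|^2\ge-\langle A_2x,x_2\rangle.$$

We choose the sequence by the resisting oracle argument [23]. We may assume that there are exactly $\kappa$ queries, and we regard the output $z\in C$ as query $\kappa+1$. On receiving query $k$, choose $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to the first blocks of all queries so far. At the end, complete the sequence orthogonally to all these vectors. The answer to query $k$ depends only on that query and $e_1,\dots,e_k$, so all answers agree with the final operator.

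Since $z_1\perp e_j$ for $j>\kappa$, we have $\|z_1-a\|^2\ge q^{2\kappa}\ge1/16$. By (12),

$$\operatorname{gap}_2(z)=\min\{1,\|z_1-a\|^2\}\big(1+\langle R(z_2),z_2\rangle\big)\ge\frac1{8L_0^2}.\qquad\square$$

## 5. Discussion

For Lipschitz continuous, diagonally pseudo-monotone operators and bounded product sets, the number of evaluations need not depend on the weights when they are known. It depends on them at most doubly logarithmically when they are unknown. Under the weighted Minty condition alone, the dimension-free deterministic complexity is at least linear in their ratio.

These are complexity results, and the exponents have not been optimized. The methods need exact operator values, because they use the directions of arbitrarily small vectors. Unlike the method of [4], they also need a bound on the Lipschitz constant. Algorithm 3 stores exponentially many experts and solves a fixed point problem at each step. We have not determined whether unknown weights can be handled with polynomial arithmetic cost, or whether the factor $\ln\ln(3\kappa)$ can be removed while keeping a polynomial bound.
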